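# Stationary Points of the Moreau-Yosida Regularized Gap Function: Global Error Bounds and a Parameter Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima obtained an unconstrained merit function for variational inequality problems by applying the Moreau-Yosida regularization, with parameter $\lambda>0$, to the regularized gap function, with parameter $\alpha>0$. This merit function can have kinks, and we ask whether a kink can be a Clarke stationary point. For a continuous, strongly monotone mapping and $\lambda\le\alpha$, it cannot. Every Clarke or Goldstein subgradient then gives a global error bound, and every Clarke subgradient satisfies a Polyak-Łojasiewicz inequality, with constants depending only on $\alpha$, $\lambda$ and the modulus. Conversely, if $\lambda>\alpha$, then on every nonaffine closed convex set of dimension at least three there is a smooth, strongly convex minimization problem, possibly with a small modulus, whose merit function has a local maximizer relative to the affine hull of the set. Affine and one-dimensional sets need no restriction on the parameters. Nonaffine two-dimensional sets do need one, but its exact form is left open.

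**Key words.** Variational inequality problem, regularized gap function, Moreau-Yosida regularization, Clarke stationary point, global error bounds.

**AMS subject classifications.** 47H05, 49J40, 49J52, 90C26, 90C33

**Abbreviated title.** Stationary points of a merit function for VI

## 1. Introduction

A minimization method applied to a nonconvex merit function can usually be expected to find only a stationary point. It is therefore important to know when such a point solves the underlying problem. For the regularized gap function and the D-gap function of a variational inequality problem, this question has a substantial literature [3, 4, 8–11]. For the merit function that Yamashita and Fukushima [16] derived from the regularized gap function, it seems to have been considered only under assumptions that make the merit function differentiable. In this paper we examine what happens at its kinks.

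Let $S$ be a nonempty closed convex subset of $R^n$ and let $F:R^n\to R^n$ be continuous. The variational inequality problem (VIP) asks for $x^*\in S$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S.$$

We call $F$ strongly monotone on $S$ with modulus $\mu>0$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in S$. In that case VIP has exactly one solution [3, Theorem 2.3.3], which we always denote by $x^*$.

Fix $\alpha>0$ and $\lambda>0$. The regularized gap function of Fukushima [4] is

$$f(z)=\max_{y\in S}\left\{\langle F(z),z-y\rangle-\alpha\|z-y\|^2\right\},\tag{1}$$

and its Moreau-Yosida regularization, written $\phi_f(\,\cdot\,;\alpha,\lambda)$ in [16], is

$$\phi(x)=\min_{z\in S}\left\{f(z)+\lambda\|x-z\|^2\right\}.\tag{2}$$

The function $\phi$ is nonnegative on $R^n$ and vanishes exactly at the solutions of VIP [16, Theorem 2.1]. Let $Z(x)$ be the set of minimizers in (2). Theorem 2.3 of [16] states that every stationary point of $\phi$ solves VIP if $F$ is differentiable with positive definite Jacobian on $S$ and if $Z(x)$ is a singleton for every $x$.

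The last assumption can fail even for affine problems. For $S=[0,1]$, $F(z)=z+5$, $\alpha=3$ and $\lambda=1$, we have $f(z)=5z-2z^2$ on $S$ and $\phi(x)=\min\{x^2,\,3+(x-1)^2\}$, which has a kink at $x=2$. In general $\phi$ is locally Lipschitz. We call $x$ *stationary* if $0\in\partial\phi(x)$, where $\partial$ is the Clarke subdifferential. This means that $x\in\operatorname{conv}Z(x)$. Thus $x$ may be stationary merely because several minimizers in (2) surround it, although none of them is a stationary point of $f$.

Let us review what else is known. Ng and Tan [10] studied generalized directional derivatives and error bounds of $f$ for locally Lipschitz, strongly monotone $F$. The D-gap function [11] is an unconstrained alternative to $\phi$. For nonsmooth problems, Li and Ng [8] obtained error bounds for it, and Li, Meng and Yang [9] obtained subdifferential formulas and Kurdyka-Łojasiewicz inequalities. Under strong monotonicity alone, however, it need not provide a global error bound [6]. These results do not address convex combinations of distant points of $Z(x)$. In the general theory of Moreau envelopes, stationary points are preserved when the function is weakly convex and the quadratic term is large enough [2, Lemma 2.5], but this again makes $Z(x)$ a singleton.

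We shall say that $(\alpha,\lambda)$ is *admissible for* $S$ if, for every continuous $F$ that is strongly monotone on $S$, the solution of VIP is the only stationary point of $\phi$. We prove the following, where $c_0$ is an absolute constant.

| The set $S$ | Admissible pairs $(\alpha,\lambda)$ |
|---|---|
| affine, or of dimension one | all |
| not affine, of dimension at least three | exactly those with $\lambda\le\alpha$ |
| not affine, of dimension two | all with $\lambda\le\alpha$, none with $\lambda\ge c_0\alpha$ |

In Section 2 we show, in particular, that the uniqueness assumption can be deleted from [16, Theorem 2.3] when $\lambda\le\alpha$. Section 3 gives quantitative results for strongly monotone $F$ in the same range. The error bounds of [16] use the value of $\phi$, whereas ours use an arbitrary subgradient. Like those of [16], they need no Lipschitz continuity of $F$. They also hold for Goldstein subgradients [5], in terms of which the guarantees of nonsmooth nonconvex methods are commonly stated [17]. Section 4 contains the negative results.

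## 2. Stationary points as solutions of VIP

In this section we derive one inequality for individual points of $Z(x)$ and another for averages of points of $S$, and then combine them.

Let $[\,\cdot\,]_S^+$ be the orthogonal projection onto $S$. For $z,p\in R^n$, put

$$G(z,p)=\max_{y\in S}\left\{\langle p,z-y\rangle-\alpha\|z-y\|^2\right\}=\frac{\|p\|^2}{4\alpha}-\alpha\operatorname{dist}\left(z-\frac p{2\alpha},S\right)^2,$$

$$w=w(z,p)=z-\left[z-\frac p{2\alpha}\right]_S^+,\qquad \eta=\eta(z,p)=\langle p-2\alpha w,w\rangle .$$

Then $f(z)=G(z,F(z))$, and $z$ solves VIP if and only if $w(z,F(z))=0$. The function $G$ is continuously differentiable, and

$$G=\eta+\alpha\|w\|^2,\qquad\nabla_zG=p-2\alpha w,\qquad\nabla_pG=w.\tag{3}$$

The variational characterization of the projection gives

$$\langle p-2\alpha w,z-u\rangle\le\eta\quad\text{for all }u\in S.\tag{4}$$

For $z\in S$, it follows that $\eta\ge0$ and $G\ge0$. If in addition $S$ is affine, then $p-2\alpha w$ is orthogonal to $S$ and $\eta=0$.

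We begin with three lemmas, the first of which is standard.

**Lemma 2.1** *For every $x$, the set $Z(x)$ is nonempty and compact. The function $\lambda\|\cdot\|^2-\phi$ is finite and convex, and*

$$\partial\phi(x)=2\lambda\,(x-\operatorname{conv}Z(x)).$$

**Proof.** The function $f$ is continuous and nonnegative on $S$, and $\lambda\|\cdot\|^2-\phi$ is a pointwise maximum of affine functions. For the formula, see [14, Example 10.32]. □

The next lemma rests on the positive semidefiniteness of coderivatives of maximal monotone mappings, which is due to Poliquin and Rockafellar [12, Theorem 2.1]. We give a direct proof.

**Lemma 2.2** *Let $F$ be strongly monotone on $S$ with modulus $\mu$. Let $z\in Z(x)$, $w=w(z,F(z))$ and $\eta=\eta(z,F(z))$. Then*

$$2\lambda\langle x-z,w\rangle\ge\eta+\mu\|w\|^2.\tag{5}$$

**Proof.** Put $p=F(z)$ and $c=p-2\alpha w-2\lambda(x-z)+\mu w$. We must show that $\langle c,w\rangle\le0$.

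For $t>0$, let $z_t$ solve the variational inequality on $S$ for the continuous, strongly monotone mapping

$$u\mapsto F(u)-p+(1-\mu)(u-z)+t(c+w).$$

Put $d_t=z_t-z$, $q_t=-d_t-t(c+w)$ and $p_t=p+\mu d_t+q_t$. The definition of $z_t$ then reads

$$\langle F(z_t),z_t-u\rangle\le\langle p_t,z_t-u\rangle\quad\text{for all }u\in S.\tag{6}$$

Hence $f(z_t)\le G(z_t,p_t)$, and $z\in Z(x)$ implies

$$G(z_t,p_t)+\lambda\|x-z_t\|^2\ge G(z,p)+\lambda\|x-z\|^2.\tag{7}$$

Taking $u=z$ in (6) and using strong monotonicity, we get $\langle q_t,d_t\rangle\ge0$. Therefore $\|d_t\|^2+\|q_t\|^2\le t^2\|c+w\|^2$, and $(d_t,q_t)/t$ has a cluster point $(d,q)$ as $t\downarrow0$. It satisfies $\langle q,d\rangle\ge0$ and $q+c=-(d+w)$. By (3), the first-order expansion of (7) yields $\langle c,d\rangle+\langle w,q\rangle\ge0$. Consequently,

$$0\ge\langle q+c,d+w\rangle=\langle q,d\rangle+\big(\langle c,d\rangle+\langle w,q\rangle\big)+\langle c,w\rangle\ge\langle c,w\rangle.\qquad\square$$

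In particular, under strong monotonicity, $x\in Z(x)$ implies $x=x^*$ for all values of $\alpha$ and $\lambda$. Any other stationary point must therefore be a kink.

To deal with kinks, we need some notation for averages. Given finitely many points $z_i\in S$ and weights $t_i>0$ with $\sum t_i=1$, put $w_i=w(z_i,F(z_i))$ and $\eta_i=\eta(z_i,F(z_i))$. Let $\bar z,\bar w,\bar\eta$ be the weighted means, and set

$$\sigma^2=\sum t_i\|z_i-\bar z\|^2,\qquad\omega^2=\sum t_i\|w_i-\bar w\|^2,\qquad\gamma=\sum t_i\langle z_i-\bar z,w_i-\bar w\rangle,$$

$$b=\|\bar w\|,\qquad E=\bar\eta+2\alpha\gamma .$$

We have $|\gamma|\le\sigma\omega$. The covariance $\gamma$ may be negative, because $z\mapsto w(z,F(z))$ need not be monotone. The following lemma bounds it from below. The averaging is in the spirit of the transportation formula of [1].

**Lemma 2.3** *If $F$ is monotone on $S$, then $E\ge0$. If $F$ is strongly monotone on $S$ with modulus $\mu$, then*

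$$\mu\sigma^2\le E\qquad\text{and}\qquad\mu\sigma^2+\mu\|\bar z-x^*\|^2\le E+2\alpha b\,\|\bar z-x^*\|.\tag{8}$$

**Proof.** We treat the monotone case as $\mu=0$. For $u\in S$, (4) gives

$$\eta_i+2\alpha\langle w_i,z_i-u\rangle\ge\langle F(z_i),z_i-u\rangle\ge\langle F(u),z_i-u\rangle+\mu\|z_i-u\|^2 .$$

Averaging, we obtain

$$E+2\alpha\langle\bar w,\bar z-u\rangle\ge\langle F(u),\bar z-u\rangle+\mu\sigma^2+\mu\|\bar z-u\|^2 .$$

Take $u=\bar z$ and, when $\mu>0$, also $u=x^*$. □

We can now prove the main result of this section. Part (b) is [16, Theorem 2.3] with the uniqueness assumption replaced by $\lambda\le\alpha$.

**Theorem 2.1** *Every stationary point of $\phi$ solves VIP in each of the following cases.*

*(a) $F$ is strongly monotone on $S$ with modulus $\mu$, and $\lambda\le\alpha+\mu$.*

*(b) $F$ is differentiable, its Jacobian $F'(z)$ is positive definite for all $z\in S$, and $\lambda\le\alpha$.*

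**Proof.** Let $x$ be stationary. By Lemma 2.1, $x=\bar z$ for some points $z_i\in Z(x)$ and weights $t_i$.

(a) Averaging (5) gives $-2\lambda\gamma\ge\bar\eta+\mu(b^2+\omega^2)$. Hence $\gamma\le0$ and

$$E+\mu(b^2+\omega^2)\le2(\lambda-\alpha)|\gamma|\le\mu(\sigma^2+\omega^2).$$

The first inequality in (8) now forces $b=0$ and $E=\mu\sigma^2$. The second gives $\bar z=x^*$.

(b) By (3), $\nabla f(z_i)=F(z_i)-2\alpha w_i+F'(z_i)^Tw_i$. Since $z_i-w_i\in S$, the direction $-w_i$ is feasible at $z_i$. Optimality in (2) therefore gives

$$2\lambda\langle x-z_i,w_i\rangle\ge\eta_i+\langle w_i,F'(z_i)w_i\rangle .$$

The mapping $F$ is strictly monotone on $S$, so averaging and Lemma 2.3 yield

$$\sum t_i\langle w_i,F'(z_i)w_i\rangle\le-(\bar\eta+2\lambda\gamma)=-\frac\lambda\alpha E-\left(1-\frac\lambda\alpha\right)\bar\eta\le0 .$$

Thus every $w_i$ is zero. Each $z_i$ is then the unique solution of VIP, and so is $x$. □

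## 3. Global error bounds

Throughout this section, $F$ is strongly monotone on $S$ with modulus $\mu$. For $\delta\ge0$, the Goldstein subdifferential of $\phi$ is

$$\partial_\delta\phi(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial\phi(x'),$$

so that $\partial_0\phi=\partial\phi$. Put

$$\theta=\min\left\{1,\frac\lambda\alpha\right\},\qquad K=\frac1{2\lambda}+\max\left\{\frac{2\alpha}{\mu^2},\frac1{\mu\sqrt\theta}\right\}.$$

**Theorem 3.1** *Suppose that $\lambda\le\alpha$, or that $S$ is affine, or that $S$ has dimension one. Then, for all $x\in R^n$, $\delta\ge0$ and $\xi\in\partial_\delta\phi(x)$,*

$$\|x-x^*\|\le K\left(\|\xi\|+2\lambda\delta\right).\tag{9}$$

**Proof.** By Lemma 2.1, $\xi=2\lambda\sum t_i(x_i-z_i)$ with $\|x_i-x\|\le\delta$ and $z_i\in Z(x_i)$. Put $g=\|\xi\|$, $r=g+2\lambda\delta$ and $d=\|\bar z-x^*\|$. We have

$$2\lambda\sum t_i\langle x_i-z_i,w_i\rangle=\langle\xi,\bar w\rangle+2\lambda\sum t_i\langle x_i-x,w_i-\bar w\rangle-2\lambda\gamma .$$

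Hence averaging (5) gives

$$\bar\eta+2\lambda\gamma+\mu\omega^2\le gb-\mu b^2+2\lambda\delta\omega.\tag{10}$$

We claim that

$$\bar\eta+2\lambda\gamma\ge\theta E.\tag{11}$$

If $\lambda\le\alpha$, the difference of the two sides is $(1-\theta)\bar\eta\ge0$. If $\lambda>\alpha$, it is $2(\lambda-\alpha)\gamma$, so we need $\gamma\ge0$. For affine $S$, this follows from $\bar\eta=0$ and $E\ge0$. For one-dimensional $S$, identify $S$ with an interval with possibly infinite endpoints $l<u$, and identify $F$ with its component along $S$. Then $w(z,F(z))$ is the median of $z-u$, $F(z)/(2\alpha)$ and $z-l$. It is nondecreasing in $z$, so again $\gamma\ge0$.

Since $2\lambda\delta\omega-\mu\omega^2\le\lambda^2\delta^2/\mu$, inequalities (10) and (11) imply

$$0\le\mu\theta E\le\mu b\,(g-\mu b)+\lambda^2\delta^2 .$$

In particular $\mu b\le g+\lambda\delta\le r$. The right-hand side equals

$$r(r-\mu b)-(\mu b-g-\lambda\delta)^2-2\lambda\delta(g+\lambda\delta),$$

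and so $\theta E\le(r/\mu-b)\,r$. By the second inequality in (8),

$$\theta\mu d^2\le\left(\frac r\mu-b\right)r+b\,(2\alpha\theta d)\le\frac r\mu\max\{r,\,2\alpha\theta d\}.$$

Thus $d\le r/(\mu\sqrt\theta)$ or $d\le2\alpha r/\mu^2$. Finally, $\|x-\bar z\|\le\delta+g/(2\lambda)=r/(2\lambda)$, and (9) follows. □

The constant $K$ cannot be decreased when $\mu\le2\alpha\sqrt\theta$. Indeed, for $S=R^n$ and $F(z)=\mu z$ we have $\phi(x)=\|x\|^2/(1/\lambda+4\alpha/\mu^2)$, and (9) is an equality for $\delta=0$.

The bound is also two-sided. Every $z\in Z(x)$ satisfies $\lambda\|x-z\|^2\le\phi(x)\le\lambda\|x-x^*\|^2$. Under the assumptions of Theorem 3.1, we therefore have

$$K^{-2}\|x-x^*\|^2\le\|\xi\|^2\le4\lambda\phi(x)\le4\lambda^2\|x-x^*\|^2\quad\text{for all }\xi\in\partial\phi(x).\tag{12}$$

This already gives a Polyak-Łojasiewicz inequality, with a constant of order $\mu^{-4}$ for small $\mu$. The next theorem improves the order to $\mu^{-2}$, which is best possible by the same example.

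**Theorem 3.2** *Let $\lambda\le\alpha$ and $\Gamma=\frac1{4\lambda}+\frac1{4\mu}+\frac\alpha{\mu^2}$. Then*

$$\phi(x)\le\Gamma\|\xi\|^2\quad\text{for all }x\in R^n\text{ and }\xi\in\partial\phi(x).\tag{13}$$

*Consequently, if $x^{k+1}=x^k-\xi^k/(2\lambda)$ with arbitrary $\xi^k\in\partial\phi(x^k)$, then*

$$\frac{\|x^k-x^*\|^2}{4\lambda K^2}\le\phi(x^k)\le\left(1-\frac1{4\lambda\Gamma}\right)^k\phi(x^0).$$

**Proof.** We use the notation of the preceding proof with $\delta=0$, and put $T=gb-\mu b^2$. By (8), (10) and (11),

$$\lambda\sigma^2+\alpha\omega^2\le\frac{\alpha T}\mu .$$

By (10) and $\lambda\le\alpha$, we also have

$$\bar\eta\le T+2\lambda\sigma\omega\le T+\lambda\sigma^2+\alpha\omega^2.$$

Averaging the identities $\phi(x)=\eta_i+\alpha\|w_i\|^2+\lambda\|x-z_i\|^2$, we obtain

$$\phi(x)=\frac{g^2}{4\lambda}+\bar\eta+\alpha b^2+\lambda\sigma^2+\alpha\omega^2\le\frac{g^2}{4\lambda}+T+\alpha\left(b^2+\frac{2T}\mu\right).$$

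Here $T\le g^2/(4\mu)$ and $b^2+2T/\mu=2gb/\mu-b^2\le g^2/\mu^2$. This proves (13).

Since $\phi-\lambda\|\cdot\|^2$ is concave, $\phi(x+h)\le\phi(x)+\langle\xi,h\rangle+\lambda\|h\|^2$ for every $\xi\in\partial\phi(x)$. Hence $\phi(x^{k+1})\le\phi(x^k)-\|\xi^k\|^2/(4\lambda)$, and the last assertion follows from (12) and (13). □

Because these estimates hold on the whole Clarke subdifferential, they pass to the Lasry-Lions regularization [7]

$$\psi(x)=\max_{x'\in R^n}\left\{\phi(x')-2\lambda\|x-x'\|^2\right\}.\tag{14}$$

This function is differentiable, and its gradient is Lipschitz continuous with constant $4\lambda$ [15, Proposition II.3]. We thus obtain from $f$ a differentiable unconstrained formulation of every continuous, strongly monotone VIP.

**Corollary 3.1** *Let $\lambda\le\alpha$. Then, for all $x\in R^n$,*

$$\frac{\|x-x^*\|^2}{4\lambda K^2}\le\psi(x)\le2\lambda\|x-x^*\|^2\qquad\text{and}\qquad\psi(x)\le\Gamma\|\nabla\psi(x)\|^2 .$$

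*In particular, $x^*$ is the only stationary point of $\psi$.*

**Proof.** The first two inequalities follow from (12), $\psi\ge\phi$, and $\|x'-x^*\|^2\le2\|x'-x\|^2+2\|x-x^*\|^2$. The objective in (14) is strongly concave, and its maximizer $x'$ satisfies $\nabla\psi(x)=4\lambda(x'-x)\in\partial\phi(x')$. By (13), $\psi(x)\le\phi(x')\le\Gamma\|\nabla\psi(x)\|^2$. □

## 4. Stationary points that are not solutions

We now show that the restriction $\lambda\le\alpha$ is necessary in general. We say that a continuous function has a *peak* if, for some compact set $B$, its maximum over $B$ is strictly greater than its maximum over the boundary of $B$. A peak survives perturbations that are uniformly small on $B$. If $\phi$ has a peak, then it has a local maximizer at which $\phi>0$. Such a point is stationary and does not solve VIP.

The first lemma reduces the problem to the half-space $H=\{z\in R^n\mid z_n\ge0\}$.

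**Lemma 4.1** *Suppose that the function $\phi$ associated with $(F,H)$ has a peak. Let $S\ne R^n$ be a closed convex set with nonempty interior. After a rigid motion of $S$, the function $\phi$ associated with $(k^{-1}F(k\,\cdot),S)$ and the same $\alpha,\lambda$ has a peak for all large $k$.*

**Proof.** Take an interior point of $S$ and a boundary point nearest to it. After a rigid motion, this boundary point is $0$, the set $S$ contains a ball tangent to the boundary of $H$ at $0$, and $S\subset H$. The sets $kS$ then increase with $k$, and their union contains $\operatorname{int}H$.

Let $f_k,\phi_k$ be the functions (1), (2) for $(F,kS)$, and let $f_H,\phi_H$ be those for $(F,H)$. The continuous functions $f_k$ increase to the continuous function $f_H$. By Dini's theorem, the convergence is locally uniform on $R^n$.

Testing (2) with points of $\operatorname{int}H$ gives $\limsup_k\phi_k(x)\le\phi_H(x)$. The minimizers defining $\phi_k(x)$ lie in $H$, and they are bounded because $f_k\ge0$ on $kS$. Passing to cluster points gives $\liminf_k\phi_k(x)\ge\phi_H(x)$.

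Pointwise convergence of finite convex functions is locally uniform [13, Theorem 10.8]. By Lemma 2.1, $\phi_k\to\phi_H$ locally uniformly, so $\phi_k$ has a peak for large $k$. The function associated with $(k^{-1}F(k\,\cdot),S)$ is $k^{-2}\phi_k(k\,\cdot)$. □

The next lemma contains the main construction. We first find two points, in a half-space of one dimension less, for which the left-hand side of (11) is negative. We then use the remaining coordinate to make both points global minimizers in a limiting form of (2).

**Lemma 4.2** *Let $n\ge3$ and $\lambda>\alpha$. There is a strongly convex function $P\in C^\infty(R^n)$ with bounded Hessian such that the function $\phi$ associated with $(\nabla P,H)$ has a peak.*

**Proof.** Put $m=n-1\ge2$ and write $H=R\times U$ with $U=\{u\in R^m\mid u_m\ge0\}$. In this proof, $G$, $w$ and $\eta$ refer to the set $U$. Thus

$$w(u,p)=\left(\frac{p_1}{2\alpha},\dots,\frac{p_{m-1}}{2\alpha},\min\left\{u_m,\frac{p_m}{2\alpha}\right\}\right),$$

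and $G$ is $C^\infty$ where $p_m\ne2\alpha u_m$. Let $e_1,\dots,e_m$ be the coordinate vectors.

*Step 1: Two points.* Fix $t_1\in(0,1-\alpha/\lambda)$ and $t_2=1-t_1$. For two pairs $(u^i,p^i)$, put

$$\bar u=t_1u^1+t_2u^2,\qquad w^i=w(u^i,p^i),\qquad r^i=p^i-2\alpha w^i+2\lambda(u^i-\bar u).$$

The quantity

$$\Delta=\sum t_i\langle r^i,w^i\rangle=\sum t_i\,\eta(u^i,p^i)+2\lambda t_1t_2\langle u^1-u^2,w^1-w^2\rangle$$

depends continuously on the pairs. Take

$$u^1=e_1+(1+\varepsilon)e_m,\qquad p^1=4\alpha(e_m-e_1),\qquad u^2=\varepsilon e_m,\qquad p^2=-\varepsilon e_m .$$

For $\varepsilon=0$ we have $w^1=e_m-2e_1$, $\eta(u^1,p^1)=2\alpha$ and $w^2=0$, so that

$$\Delta=2t_1(\alpha-\lambda t_2)<0 .$$

Fix $\varepsilon\in(0,1)$ so small that $\Delta<0$ still holds. Then $u^i\in\operatorname{int}U$ and $p^i_m\ne2\alpha u^i_m$. Since $\langle p^1-p^2,u^1-u^2\rangle=\varepsilon>0$, some symmetric positive definite matrix maps $u^1-u^2$ to $p^1-p^2$. Hence there is a strongly convex quadratic function $q_0$ with $\nabla q_0(u^i)=p^i$.

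For $\tau>0$, let

$$q(u)=q_0(u)+\tau\sum_{i=1}^2\sqrt{\tau^4+\|u-u^i\|^2},\qquad J(u)=\nabla^2q(u).$$

The matrices $J(u)$ are bounded and uniformly positive definite. Moreover, $\|\nabla q-\nabla q_0\|\le2\tau$ and $J(u^i)\succeq\tau^{-1}I$. Replace $p^i$ by $\nabla q(u^i)$, and update $w^i$ and $r^i$ accordingly. For sufficiently small $\tau$, which we now fix, we still have $p_m^i\ne2\alpha u_m^i$, and

$$\sum t_i\left(\langle r^i,w^i\rangle+\langle r^i,J(u^i)^{-1}r^i\rangle\right)<0.\tag{15}$$

*Step 2: Two auxiliary functions.* The function

$$Q(u)=G(u,\nabla q(u))+\lambda\|u-\bar u\|^2$$

is nonnegative on $U$ and $C^\infty$ near $u^1$ and $u^2$. By (3), $\nabla Q(u^i)=r^i+J(u^i)w^i$. Choose small disjoint closed balls $N_i\subset U$ centered at $u^i$, and let $N=N_1\cup N_2$. Multiplying $-Q$ by a smooth cutoff function with values in $[0,1]$, we obtain $\rho\in C_c^\infty(R^m)$ such that

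$$\rho+Q\ge0\ \text{ on }U,\qquad\rho+Q=0\ \text{ on }N.\tag{16}$$

Define

$$\kappa(u)=\langle\nabla\rho(u),J(u)^{-1}\nabla\rho(u)\rangle+\varepsilon'+\beta(u),\qquad\zeta(u)=\kappa(u)+\langle w(u,\nabla q(u)),\nabla\rho(u)\rangle ,$$

where $\varepsilon'>0$, and $\beta\in C_c^\infty(R^m)$ is nonnegative and vanishes at $u^1$ and $u^2$. Since $\nabla\rho(u^i)=-r^i-J(u^i)w^i$, we have

$$\zeta(u^i)=\langle r^i,w^i\rangle+\langle r^i,J(u^i)^{-1}r^i\rangle+\varepsilon'.$$

Pick $v^i\in N_i\setminus\{u^i\}$ with $t_1v^1+t_2v^2=\bar u$. By (15), we can take $\varepsilon'$ small and then $\beta(v^i)$ large, so that

$$\sum t_i\zeta(u^i)<0<\sum t_i\zeta(v^i).\tag{17}$$

It follows that

$$\min_{u\in N}\left\{s\,\zeta(u)+2\lambda\langle h,\bar u-u\rangle\right\}<0\quad\text{for all nonzero }(s,h)\in R\times R^m.\tag{18}$$

Indeed, suppose that the expression in braces is nonnegative on $N$. Averaging it over the $u^i$ and over the $v^i$ gives $s=0$ by (17). Averaging it over the points $u^i+th$, with small $t>0$, then gives $h=0$.

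*Step 3: A strongly convex function.* Let

$$\Theta_0(s,u)=q(u)+s\rho(u)+\tfrac12s^2\kappa(u).$$

Its Hessian at $(0,u)$ is

$$\begin{bmatrix}\kappa(u)&\nabla\rho(u)^T\\ \nabla\rho(u)&J(u)\end{bmatrix}.$$

This matrix is positive definite uniformly in $u$, because $J(u)$ is so, $\nabla\rho$ is bounded, and the Schur complement is at least $\varepsilon'$. The functions $\rho$ and $\kappa-\varepsilon'$ have compact support. Hence $\nabla^2\Theta_0$ is bounded and uniformly positive definite on some slab $|s|\le2s_0$.

Choose a smooth, compactly supported function $\pi:R\to[-2s_0,2s_0]$ with $\pi(s)=s$ for $|s|\le s_0$. Choose a smooth convex function $\ell$ with $\ell(s)=0$ for $|s|\le s_0/2$ and $\ell''(s)=1$ for $|s|\ge s_0$. For $L>0$, put

$$\Theta(s,u)=\Theta_0(\pi(s),u)+L\,\ell(s).$$

The Hessian of the first term is bounded, and its $uu$-block is uniformly positive definite everywhere. For $|s|\le s_0$, that whole Hessian is uniformly positive definite. Therefore, for large $L$, the function $\Theta$ is strongly convex with bounded Hessian. It agrees with $\Theta_0$ for $|s|\le s_0/2$, and its partial derivative in $s$ satisfies $|\Theta_s(s,u)|\le C(1+|s|)$ for some constant $C$.

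*Step 4: Stretching the first coordinate.* For $W>0$, define $P$ by

$$P(Ws,u)=2\alpha W^2s+\Theta(s,u).$$

This function is $C^\infty$ and strongly convex, with bounded Hessian. At the point $(Ws,u)$, its gradient is $(2\alpha W+\Theta_s/W,\ \nabla_u\Theta)$. The first coordinate is unconstrained in $H$, so the regularized gap function of $(\nabla P,H)$ is

$$f(Ws,u)=\alpha W^2+V(s,u)+\frac{\Theta_s(s,u)^2}{4\alpha W^2},\qquad V(s,u)=\Theta_s(s,u)+G(u,\nabla_u\Theta(s,u)).\tag{19}$$

The function $V$ is continuously differentiable and independent of $W$. By (3),

$$V(0,u)+\lambda\|u-\bar u\|^2=\rho(u)+Q(u),\qquad V_s(0,u)=\zeta(u).$$

Using (16), we obtain, uniformly for $u\in N$,

$$V(s,u)+\lambda\|\bar u+h-u\|^2=s\,\zeta(u)+2\lambda\langle h,\bar u-u\rangle+o(\|(s,h)\|).$$

The minimum in (18) is continuous and positively homogeneous in $(s,h)$. Hence there are $\delta,c>0$, independent of $W$, such that

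$$\min_{u\in N}\left\{V(s,u)+\lambda\|\bar u+h-u\|^2\right\}\le-c\quad\text{whenever }\|(s,h)\|=\delta .$$

Let $B=\{(Ws,\bar u+h)\mid\|(s,h)\|\le\delta\}$. At a boundary point $(Ws,\bar u+h)$ of $B$, test (2) with the points $z=(Ws,u)$, $u\in N$. By (19),

$$\phi\le\alpha W^2-c+O(W^{-2})\quad\text{uniformly on the boundary of }B.\tag{20}$$

We claim that $\phi(0,\bar u)>\alpha W^2-c/2$ for all large $W$. Otherwise, by (19), there are $W_k\to\infty$ and $(s_k,\hat u^k)\in R\times U$ with

$$V(s_k,\hat u^k)+\lambda\|\hat u^k-\bar u\|^2+\lambda W_k^2s_k^2\le-c/2 .$$

Since $V(s,u)\ge-C(1+|s|)$ on $R\times U$, we see that $s_k\to0$ and that $\{\hat u^k\}$ is bounded. A cluster point $u\in U$ satisfies $\rho(u)+Q(u)\le-c/2$, contrary to (16). The claim and (20) show that $\phi$ has a peak for large $W$. □

Combining the two lemmas, we obtain the main result of this section.

**Theorem 4.1** *Let $S$ be a closed convex set of dimension at least three that is not affine, and let $\lambda>\alpha$. There is a strongly convex $C^\infty$ function with bounded Hessian such that, when $F$ is its gradient, the restriction of $\phi$ to the affine hull of $S$ has a peak. In particular, $\phi$ has a stationary point that does not solve VIP.*

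**Proof.** Apply Lemmas 4.1 and 4.2 within the affine hull $A$ of $S$. Rescaling and rigid motions preserve the stated properties of the potential. Extend the potential to $R^n$ by composing it with the projection onto $A$ and adding $\operatorname{dist}(\cdot,A)^2$. This does not change $f$ on $S$.

The peak gives a local maximizer $x$ of $\phi|_A$ with $\phi(x)>0$. By Lemma 2.1 applied in $A$, we have $x\in\operatorname{conv}Z(x)$. By the same lemma applied in $R^n$, the point $x$ is stationary. □

For the mappings in Theorem 4.1, the only stationary point of $f$ on $S$ is the solution [4, Theorem 3.3]. The additional stationary points are thus created by the regularization. Passing to $\psi$ does not remove them: if $0\in\partial\phi(x)$, then $x'=x$ maximizes the concave objective in (14), and $\nabla\psi(x)=0$.

Lemma 4.2 needs three coordinates. In the plane we prove a weaker statement.

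**Proposition 4.1** *There is an absolute constant $c_0$ such that no pair $(\alpha,\lambda)$ with $\lambda\ge c_0\alpha$ is admissible for a two-dimensional closed convex set that is not affine.*

**Proof.** Multiplying $F,\alpha,\lambda$ by a common positive factor, we may assume that $\lambda=1$. As in Theorem 4.1, it suffices to produce a peak on $H=\{(s,t)\mid t\ge0\}$ for all small $\alpha$.

Choose a smooth function $k$ with $k(0)=0$ and $\inf k'>0$ such that $tk(t)$ takes the values $1,29,31,33$ at $t=47,\,47.5,\,50,\,51$, respectively. This is possible because the prescribed values of $k$ are strictly increasing. At these four points,

$$D(t)=35-tk(t)-(t-50)^2$$

takes the values $25,-\frac14,4,1$. The set $\{t\ge0\mid D(t)\ge0\}$ is compact and omits $47.5$. We can therefore choose $a\in C_c^\infty(R)$, changing sign near $47.5$, with

$$a(t)^2\ge D(t)\ \text{ for all }t\ge0,\qquad a(47)=-5,\quad a(50)=2,\quad a(51)=1 .$$

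Fix $\varepsilon>0$ so small that $F(s,t)=(\varepsilon(s-a(t)),\,k(t))$ is strongly monotone. If $2\alpha\le\inf k'$, then on $H$

$$f(s,t)=\frac{\varepsilon^2(s-a(t))^2}{4\alpha}+tk(t)-\alpha t^2 .$$

Hence

$$\phi(x)\le\phi_0(x):=\min_{t\ge0}\left\{tk(t)+\|x-(a(t),t)\|^2\right\}.$$

As $\alpha\downarrow0$, the minimizers in (2) remain bounded and approach the curve $s=a(t)$. Thus $\phi\to\phi_0$ pointwise, and hence locally uniformly, as in Lemma 4.1.

At $\hat x=(0,50)$ we have $\phi_0(\hat x)=35$, and the minimum is attained at $t=47,50,51$. The corresponding points of the curve are $\hat x+d^i$ with $d^1=(-5,-3)$, $d^2=(2,0)$ and $d^3=(1,1)$. These vectors span $R^2$ and satisfy $d^1+d^2+3d^3=0$. Therefore

$$\phi_0(\hat x+h)\le35+\|h\|^2-2\max_i\langle h,d^i\rangle<35$$

for all small $h\ne0$. So $\phi_0$ has a peak, and so does $\phi$ for all small $\alpha$. □

Theorems 3.1 and 4.1 and Proposition 4.1 together establish the table in Section 1.

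## 5. Concluding remarks

For a strongly monotone VIP, the parameter $\lambda$ has no effect on the global minimizer of $\phi$, but it does affect the other stationary points. The rule $\lambda\le\alpha$ excludes them, and it can be followed without knowing the modulus or any Lipschitz constant of $F$. On a nonaffine set of dimension at least three, no weaker rule works for all strongly monotone mappings, even for smooth gradient mappings.

If a modulus $\mu$ is known, Theorem 2.1 allows the larger range $\lambda\le\alpha+\mu$. The examples of Theorem 4.1 must therefore have modulus less than $\lambda-\alpha$. We have not determined the exact range for a prescribed modulus, nor the exact set of admissible pairs in dimension two. Finally, evaluating $\phi$ requires a global minimization. The linear rate in Theorem 3.2 counts exact subgradients of $\phi$ and is not a bound on the number of evaluations of $F$.

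## References

[1] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter, *ε-enlargements of maximal monotone operators: Theory and applications,* in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, M. Fukushima and L. Qi, eds., Kluwer, Dordrecht, 1999, pp. 25–43.

[2] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions,* arXiv:1912.07146, 2019.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems,* Springer, New York, 2003.

[4] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,* Mathematical Programming, 53 (1992), pp. 99–110.

[5] A.A. Goldstein, *Optimization of Lipschitz continuous functions,* Mathematical Programming, 13 (1977), pp. 14–22.

[6] L.R. Huang and K.F. Ng, *Equivalent optimization formulations and error bounds for variational inequality problems,* Journal of Optimization Theory and Applications, 125 (2005), pp. 299–314.

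[7] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces,* Israel Journal of Mathematics, 55 (1986), pp. 257–266.

[8] G. Li and K.F. Ng, *Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems,* SIAM Journal on Optimization, 20 (2009), pp. 667–690.

[9] M.H. Li, K.W. Meng and X.Q. Yang, *Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems,* Journal of Global Optimization, 2025, doi:10.1007/s10898-025-01558-6.

[10] K.F. Ng and L.L. Tan, *Error bounds of regularized gap functions for nonsmooth variational inequality problems,* Mathematical Programming, 110 (2007), pp. 405–429.

[11] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization,* Mathematical Programming, 78 (1997), pp. 347–355.

[12] R.A. Poliquin and R.T. Rockafellar, *Tilt stability of a local minimum,* SIAM Journal on Optimization, 8 (1998), pp. 287–299.

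[13] R.T. Rockafellar, *Convex Analysis,* Princeton University Press, Princeton, NJ, 1970.

[14] R.T. Rockafellar and R.J-B Wets, *Variational Analysis,* Springer, Berlin, 1998.

[15] M. Simões, A. Themelis and P. Patrinos, *Lasry-Lions envelopes and nonconvex optimization: A homotopy approach,* arXiv:2103.08533, 2021.

[16] N. Yamashita and M. Fukushima, *Equivalent unconstrained minimization and global error bounds for variational inequality problems,* SIAM Journal on Control and Optimization, 35 (1997), pp. 273–284. Theorem numbers refer to the preprint of November 21, 1994.

[17] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions,* in Proceedings of the 37th International Conference on Machine Learning, 2020.
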